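# Sharp Frobenius-norm Rates for Low-rank Matrix Factorisation in a Federated Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rank-$r$ factorisation of a matrix $S\in\mathbb R^{n\times d}$ whose rows are split among $N$ clients. Philippenko, Scaman and Massoulié bound the squared Frobenius error after $\alpha$ distributed power iterations. Their bound involves $\sigma_{\max}/\sigma_r$ and needs a spectral gap to converge. We determine the worst-case expected relative excess error of their method: it is of order $(2r)^{1/(2\alpha+1)}-1$. We then let the server keep all iterates of a run with $\ell\ge 2r+2$ columns. The relative excess error becomes $O\big(r\log^2(\alpha+1)/(\ell\alpha^3)\big)$ for every matrix, and we prove that no estimator based on these iterates does better in the worst case. Consequently, $O(r\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ matrix-vector products give a $(1+\varepsilon)$-approximation. The best previous bounds we know of are $O(r\varepsilon^{-1/3}\log(d/\varepsilon))$ for general $r$ and $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ for $r=1$.

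## 1 Notation

We set $A=S^\top S$ and denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d\ge0$, so that $\lambda_i=\sigma_i^2(S)$. The orthogonal projector onto the column span of $V$ is $P_V$. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\tilde\alpha=2\alpha+1$ and $h(x)=x/(1+x)$. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

## 2 Introduction

In federated matrix factorisation, client $i$ owns a block $S^i\in\mathbb R^{n_i\times d}$ of the rows of $S$. The clients look for a shared factor $V\in\mathbb R^{d\times r}$ and private factors $U^i\in\mathbb R^{n_i\times r}$ that minimise

$$\sum_{i=1}^N\|S^i-U^iV^\top\|_{\rm F}^2 .$$

By the Eckart–Young theorem, the optimal value is $\epsilon_{\min}=\sum_{j>r}\lambda_j$. Once $V$ is fixed, the private factors can be computed without communication. The quality of a protocol is therefore measured by the excess error

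$$\mathcal E(V):=\min_U\|S-UV^\top\|_{\rm F}^2-\epsilon_{\min}=\sum_{i\le r}\lambda_i-\operatorname{Tr}(AP_V).$$

We assume $\operatorname{rank}(S)>r$. Otherwise one round recovers the row space of $S$ almost surely.

Philippenko, Scaman and Massoulié (2024) take $V=A^\alpha S^\top\Phi$, where $\Phi\in\mathbb R^{n\times r}$ is Gaussian. Their main result, Theorem 3, shows that with probability at least $1-2p$,

$$\mathcal E(V)\le \frac{2r\,(\ln p^{-1}+r\ln2)}{p^2}\sum_{j>r}(\lambda_1-\lambda_j)\Big(\frac{\lambda_j}{\lambda_r}\Big)^{\tilde\alpha}.\tag{1}$$

We quote the form reached in their proof, since their statement interchanges $p^{-1}$ and $p^{-2}$. The right-hand side is unbounded in $\lambda_1/\lambda_r$, and it does not tend to zero when $\lambda_1>\lambda_r=\lambda_{r+1}$. This raises two questions. *What is the true worst-case error of this initialisation? How much better can the server do with the same kind of messages?*

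**Contributions.** We answer both questions up to universal constants.

- For the same algorithm, the expected error is at most $\frac{2\alpha+1}{2\alpha-1}(\pi r/2)^{1/(2\alpha+1)}\epsilon_{\min}$ for every $S$ and every $\alpha\ge1$. We give a matching lower bound, and we also sharpen (1) directly (Theorem 1).
- If the server keeps its iterates, the relative excess error is $O\big(r\log^2(\alpha+1)/(\ell\alpha^3)\big)$ (Theorem 2). The bound involves no dimension, gap or condition number.
- This rate, including its logarithm, is optimal among all estimators computed from the iterates (Theorem 3).
- We obtain a new upper bound on the matrix-vector complexity of Frobenius-norm low-rank approximation, even in rank one (Corollary 1).

Section 3 reviews earlier work, Section 4 states the results, and Section 5 concludes. The longer proofs are in the supplementary material.

## 3 Related Works

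> **Algorithm 1: Distributed power iteration** (Halko et al. 2011; Philippenko et al. 2024)
>
> **Input:** width $\ell$, depth $\alpha$.
> 1. Client $i$ draws a Gaussian $\Phi^i\in\mathbb R^{n_i\times\ell}$. The server aggregates $V_0=\sum_i(S^i)^\top\Phi^i=S^\top\Phi$.
> 2. For $a=1,\dots,\alpha$, the server broadcasts $V_{a-1}$ and aggregates $V_a=\sum_i(S^i)^\top S^iV_{a-1}=A^aV_0$.

**Power iteration.** For $\alpha=0$ and $\ell\ge r+2$, Halko, Martinsson and Tropp (2011) bound the expected squared error of the rank-$\ell$ projection by $(1+\frac r{\ell-r-1})\epsilon_{\min}$. Epperly and Webber (2026) give the sharp form of that bound. For $\alpha\ge1$, bounds in terms of singular value ratios appear in Gu (2015), Saibaba (2019) and Tropp and Webber (2023). Wang and Townsend (2026) control principal angles through averaged ratios. Without a gap, Musco and Musco (2015) show that $O(\log(d)/\varepsilon)$ iterations give relative error $\varepsilon$.

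**Krylov methods.** Optimising over the span of all iterates is randomized block Krylov iteration, for which $O(\log(d)/\sqrt\varepsilon)$ iterations suffice (Musco and Musco 2015). The exponent $1/3$ is due to Bakshi, Clarkson and Woodruff (2022). They combine two runs of different widths and use $O(r\varepsilon^{-1/3}\log(d/\varepsilon))$ products. For $r=1$, Bakshi and Narayanan (2023) reduce this to $O(\varepsilon^{-1/3}\log(1/\varepsilon))$, and they suggest that their method extends to higher rank. These two papers are the closest to ours.

Analyses of narrow blocks pay logarithms of spectral gaps (Meyer, Musco and Musco 2024; Chen et al. 2025). Zhang et al. (2026) prove that every adaptive algorithm needs $\Omega(\min\{n,d,r\varepsilon^{-1/3}\})$ products.

## 4 Algorithm and Theoretical Analysis

### 4.1 Combining the Power Iterates on the Server

Algorithm 2 is the standard block Krylov method written as a federated protocol. Our contribution is its analysis.

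> **Algorithm 2: Factorisation from all iterates**
>
> **Input:** rank $r$, width $\ell$, depth $\alpha$.
> 1. Run Algorithm 1 to depth $\alpha+1$. Set $K=[V_0,\dots,V_\alpha]$ and $K'=[V_1,\dots,V_{\alpha+1}]=AK$.
> 2. Compute an orthonormal basis $Q=KC$ of the span of $K$, and form $Q^\top AQ=Q^\top K'C$.
> 3. Broadcast $V=QW$, where $W$ holds the $r$ leading orthonormal eigenvectors of $Q^\top AQ$.
> 4. Client $i$ sets $U^i=S^iV$.

The server only sees sums, so secure aggregation still applies. With $\ell=4r$, the messages are those of four independent runs of the original protocol. Since $V^\top V=I$, the local problems need no iterative solver. By Ky Fan's maximum principle, $V$ minimises $\mathcal E$ over all $r$-dimensional subspaces of the span of $K$.

Both of our upper bounds start from the following deterministic estimate.

**Property 1.** *Work in an eigenbasis of $A$. Let $Y=\binom{I_r}{Z}$, where the rows of $Z$ are indexed by $j>r$. Then*

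$$\mathcal E(Y)\le\sum_{j>r}\int_{\lambda_j}^\infty h\Big(\sum_{i\le r:\,\lambda_i>t}Z_{ji}^2\Big)dt,\tag{2}$$

$$\mathcal E(Y)\le\sum_{i\le r}\int_0^{\lambda_i}h\Big(\sum_{j>r:\,\lambda_j\le t}Z_{ji}^2\Big)dt.\tag{3}$$

*Proof.* Let $\Pi_t$ project onto the coordinates $k$ with $\lambda_k>t$. Since $A=\int_0^\infty\Pi_t\,dt$,

$$\mathcal E(Y)=\int_0^\infty \Delta(t)\,dt,\qquad \Delta(t)=\min(r,\operatorname{Tr}\Pi_t)-\operatorname{Tr}(P_Y\Pi_t).$$

Let $Z_t$ be the submatrix of $Z$ with rows $\{j:\lambda_j\le t\}$ and columns $\{i:\lambda_i>t\}$. We claim that $\Delta(t)\le\operatorname{Tr}h(Z_t^\top Z_t)$.

If $t\ge\lambda_{r+1}$, then $k=\operatorname{Tr}\Pi_t\le r$. The projector $P_Y$ dominates the projector onto the first $k$ columns of $Y$. Hence $\operatorname{Tr}(P_Y\Pi_t)\ge\operatorname{Tr}\big[(I_k+Z_t^\top Z_t)^{-1}\big]$, which gives the claim.

If $t<\lambda_{r+1}$, then

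$$\Delta(t)=\operatorname{Tr}\big[P_Y(I-\Pi_t)\big]=\operatorname{Tr}\big[Z_t(I+Z^\top Z)^{-1}Z_t^\top\big],$$

and the claim follows from $Z^\top Z\succeq Z_t^\top Z_t$.

Finally, $\operatorname{Tr}h(Z_t^\top Z_t)=\operatorname{Tr}h(Z_tZ_t^\top)$. By concavity, $\operatorname{Tr}h(M)\le\sum_kh(M_{kk})$ for $M\succeq0$. Taking $M=Z_tZ_t^\top$ gives (2), and taking $M=Z_t^\top Z_t$ gives (3). $\square$

### 4.2 Frobenius-norm Error of the Power Initialisation

**Theorem 1.** *Run Algorithm 1 with $\ell=r$.*

*(a) For every $S$ and every $\alpha\ge1$,*

$$\mathbb E\min_U\|S-UV_\alpha^\top\|_{\rm F}^2\le\frac{2\alpha+1}{2\alpha-1}\Big(\frac{\pi r}2\Big)^{1/(2\alpha+1)}\epsilon_{\min}.$$

*(b) For every $\alpha\ge1$, with the supremum taken over matrices of all sizes,*

$$\tfrac13\big((2r)^{1/\tilde\alpha}-1\big)\le\sup_S\frac{\mathbb E\,\mathcal E(V_\alpha)}{\epsilon_{\min}}\le12\big((2r)^{1/\tilde\alpha}-1\big).$$

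*(c) For every $S$, $\alpha\ge0$ and $p\in(0,1/2)$, with probability at least $1-2p$,*

$$\mathcal E(V_\alpha)\le\frac{2\pi}{p^2}\sum_{i\le r<j}(\lambda_i-\lambda_j)\Big(\frac{\lambda_j}{\lambda_i}\Big)^{\tilde\alpha}.$$

- **Number of rounds.** For $\varepsilon\le1$, the depth needed to guarantee $\mathbb E\,\mathcal E\le\varepsilon\,\epsilon_{\min}$ on all inputs is $\Theta(\log(2r)/\varepsilon)$. The factor $\log d$ of earlier gap-free analyses is replaced by $\log(2r)$, which cannot be removed.
- **Comparison with (1).** Part (c) implies (1) with $\ln p^{-1}+r\ln2$ replaced by $\pi$. Each of its summands is also at most $\lambda_j(\lambda_j/\lambda_r)^{2\alpha}$, so the ratio $\lambda_1/\lambda_r$ disappears. This part is close in spirit to the bounds of Gu and of Wang and Townsend.
- **Dependence on $p$.** For $r=1$ and $d=2$, one has $\mathcal E=(\lambda_1-\lambda_2)\,h\big((\lambda_2/\lambda_1)^{\tilde\alpha}\xi^2\big)$ with $\xi$ standard Cauchy. Letting $\lambda_2/\lambda_1\to0$ shows that the factor $p^{-2}$ is necessary.

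### 4.3 Rate of Convergence of Algorithm 2

Our main result is the following.

**Theorem 2.** *Let $\ell\ge2r+2$ and $\alpha\ge1$. For every $S$, the output of Algorithm 2 satisfies*

$$\mathbb E\sum_{i=1}^N\|S^i-U^iV^\top\|_{\rm F}^2\le\Big(1+640\,\frac{r\ln^2(\alpha+1)}{\ell\,\alpha^3}\Big)\epsilon_{\min}.$$

*Moreover, for every $p\in[2^{-\alpha},1)$, with probability at least $1-p$,*

$$\mathcal E(V)\le640\,\frac{r}{\ell\,\alpha^3}\,\ln^2\!\Big(\frac{\alpha+1}p\Big)\,\epsilon_{\min}.$$

The proof does not construct a scalar polynomial filter. It uses the fact that $\epsilon_{\min}$ bounds the sum of the block Lanczos coefficients of the tail of $A$. Their typical size therefore decreases like $1/\alpha$, which improves the Chebyshev rate $\alpha^{-2}$ to $\alpha^{-3}$.

The next theorem shows that no other use of the aggregates improves this rate.

**Theorem 3.** *Let $\ell\ge2r$ and $\alpha\ge1$. There is a random square matrix $S$ of size $O(\ell\alpha)$, with deterministic singular values, such that every possibly randomized estimator $V\in\mathbb R^{d\times r}$ computed from $(\Phi,V_0,\dots,V_\alpha)$ satisfies*

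$$\mathbb E\,\mathcal E(V)\ge\frac1{960}\,\frac{r\ln^2(\alpha+1)}{\ell\,\alpha^3}\,\epsilon_{\min}.$$

Applied at depth $\alpha+1$, Theorem 3 matches Theorem 2 up to a constant. Solving for $\alpha$ gives the following.

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$ and $\ell=2r+2$. For estimators computed from the iterates of Algorithm 1, the number of rounds needed to guarantee $\mathbb E\,\mathcal E\le\varepsilon\,\epsilon_{\min}$ on all inputs is*

$$\Theta\big(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big).$$

*Algorithm 2 attains this with $(2\alpha+3)\ell=O\big(r\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big)$ products of $S$ or $S^\top$ with a vector. The same order suffices for $\mathcal E\le\varepsilon\,\epsilon_{\min}$ with probability $0.99$.*

- **Rounds against bandwidth.** Theorems 2 and 3 describe the trade-off for all $\ell\ge2r+2$. At constant depth, it reduces to the classical rate $r/\ell$.
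- **Spectra with a gap.** The span of $K$ contains the first $r$ columns of $V_\alpha$. Algorithm 2 therefore also satisfies the geometric bound of Theorem 1(c).
- **Comparison with earlier bounds.** The table lists the number of products needed for relative error $\varepsilon$ in large dimension.

| Method | Earlier bound | This paper |
|---|---|---|
| Power iteration, $\ell=r$ | $O(r\varepsilon^{-1}\log d)$ | $\Theta(r\varepsilon^{-1}\log 2r)$ |
| Krylov, $r=1$ | $O(\varepsilon^{-1/3}\log\frac1\varepsilon)$ | $O(\varepsilon^{-1/3}\log^{2/3}\frac1\varepsilon)$ |
| Krylov, any $r$ | $O(r\varepsilon^{-1/3}\log\frac d\varepsilon)$ | $O(r\varepsilon^{-1/3}\log^{2/3}\frac1\varepsilon)$, tight for Algorithm 2 |

## 5 Conclusion

We have determined, up to constants, the worst-case Frobenius-norm error of the power initialisation and of the best estimator built from the power iterates.

**Take-away 1.** The power initialisation needs neither a gap nor oversampling. Its worst-case number of rounds depends only on the rank and the accuracy.

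**Take-away 2.** Messages larger by a constant factor, together with storage on the server, reduce this number from $\Theta(\varepsilon^{-1}\log2r)$ to $\Theta(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$.

**Drawback 1.** The server stores $O(d\ell\alpha)$ numbers. Our analysis assumes exact arithmetic, its constants are not optimised, and we report no experiments.

**Drawback 2.** Theorem 3 concerns only the messages of Algorithm 1. With two-sided sketches, Boutsidis, Woodruff and Zhong (2016) use a constant number of rounds and $O(rd)+\mathrm{poly}(r/\varepsilon)$ words per client. That is cheaper when $d$ is large enough relative to $r/\varepsilon$.

Two questions remain open. The first is whether Theorem 2 holds at $\ell=r$. The second is whether the factor $\log^{2/3}(1/\varepsilon)$ is necessary for all adaptive matrix-vector algorithms. In large dimension, it is the only remaining gap to the lower bound of Zhang et al. (2026).

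---

# Supplementary material

Appendix A lists the classical facts we use. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3.

Except in C.3, we work in an eigenbasis of $A$. Then $V_0$ has the law of $A^{1/2}G$, where $G\in\mathbb R^{d\times\ell}$ is Gaussian with rows $g_1^\top,\dots,g_d^\top$, and we identify the two.

## A Classical Results

**Proposition S1 (Harnack's inequality).** *Let $u\ge0$ be harmonic on $\{\operatorname{Re}w>\eta\}$. For real $\eta<w_0\le w_1$, we have $u(w_0)\ge\frac{w_0-\eta}{w_1-\eta}\,u(w_1)$.*

**Proposition S2 (Jacobi's identity).** *Let $M$ be invertible, and let $\mathcal I,\mathcal J$ be index sets of equal size. Then $|\det (M^{-1})_{\mathcal I,\mathcal J}|=|\det M_{\mathcal J^c,\mathcal I^c}|\,/\,|\det M|$.*

**Proposition S3 (Gaussian moments).** *If $G\in\mathbb R^{k\times\ell}$ is Gaussian and $k\ge\ell+2$, then $\mathbb E(G^\top G)^{-1}=I/(k-\ell-1)$. In particular, $\mathbb E[1/\chi_s^2]=1/(s-2)$ for $s\ge3$. A positive semidefinite quadratic form $W$ in a centred Gaussian vector satisfies $\mathbb EW^2\le3(\mathbb EW)^2$.*

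## B Proof of Subsection 4.2

Let $G_1$ consist of the first $r$ rows of $G$, and set $\xi_j=G_1^{-\top}g_j$ for $j>r$. Almost surely, $V_\alpha=A^{\tilde\alpha/2}G$ has the same span as $\binom{I_r}Z$, where

$$Z_{ji}=(\lambda_j/\lambda_i)^{\tilde\alpha/2}\,\xi_{ji}.$$

This is the change of basis used by Halko et al. (2011).

The vector $(\xi_j,-1)$ spans the kernel of the Gaussian matrix $[G_1^\top,g_j]$, and this kernel is a uniformly random line. Hence $\xi_j$ has the law of $(z_1,\dots,z_r)/z_0$ for independent standard normal variables $z_k$. For $a>0$,

$$\mathbb E\,h(a/z_0^2)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac a{a+x^2}\,dx=\sqrt{\pi a/2}.$$

This estimate is familiar from the single-vector power method (Kuczyński and Woźniakowski 1992; Tropp 2022). By Jensen's inequality, for all $c_1,\dots,c_r\ge0$,

$$\mathbb E\,h\Big(\sum_ic_i\xi_{ji}^2\Big)\le\min\Big\{1,\Big(\frac\pi2\sum_ic_i\Big)^{1/2}\Big\}.\tag{S1}$$

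**Proof of (a).** Let $s_0=(\pi r/2)^{1/\tilde\alpha}\ge1$. Indices $j$ with $\lambda_j=0$ contribute nothing to (2). For the others, apply (S1) and substitute $t=\lambda_js$:

$$\mathbb E\,\mathcal E(V_\alpha)\le\sum_{j>r}\lambda_j\int_1^\infty\min\{1,(s_0/s)^{\tilde\alpha/2}\}\,ds=\Big(\frac{\tilde\alpha}{\tilde\alpha-2}\,s_0-1\Big)\epsilon_{\min}.$$

**Proof of (b).** Let $y=(2r)^{1/\tilde\alpha}$. Then $s_0\le y$ and $y-1\ge(\ln2)/\tilde\alpha$. Since $\tilde\alpha\ge3$,

$$\frac{\tilde\alpha}{\tilde\alpha-2}\,s_0-1\le3(y-1)+\frac6{\tilde\alpha}\le12(y-1).$$

For the lower bound, take $d=r+1$, $\lambda_1=\dots=\lambda_r=y$ and $\lambda_{r+1}=1$, so that $\epsilon_{\min}=1$. The span of $V_\alpha$ is the hyperplane orthogonal to $A^{-\tilde\alpha/2}\nu$, where $\nu$ is uniform on the unit sphere. The error is the Rayleigh quotient of $A$ at this normal vector. With $x=\nu_{r+1}^2$, this gives

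$$\mathcal E(V_\alpha)=(y-1)\,\frac{1-x}{1+(2r-1)x}.$$

The fraction is convex in $x$ and equals $1/3$ at $\mathbb Ex=1/(r+1)$. Jensen's inequality concludes.

**Proof of (c).** Set $c_{ij}=(\lambda_i-\lambda_j)(\lambda_j/\lambda_i)^{\tilde\alpha}$ and $\Gamma=\sum_{i\le r<j}c_{ij}$. Using $h(x)\le x$ in (2) gives

$$\mathcal E(V_\alpha)\le W:=\sum_{i\le r<j}c_{ij}\xi_{ji}^2 .$$

We may assume $\Gamma>0$. Let $\zeta=\|G_1^{-1}\|_{\rm F}^2/r$. We have $\mathbb E[\xi_{ji}^2\mid G_1]=\|G_1^{-1}e_i\|^2$, and the rows of $G_1$ are exchangeable. Hence $\mathbb E[W\mid\zeta]=\Gamma\zeta$.

Fix $x>0$ and put $w=\Gamma\zeta/x$. The conditional Markov inequality gives $\mathbb P(W>x)\le\mathbb E\min(1,w)$.

Given $G_1$, the variable $W'=\Gamma\|\xi_{r+1}\|^2/(rx)$ is a positive semidefinite Gaussian quadratic form with mean $w$. By Cauchy–Schwarz and Proposition S3,

$$\mathbb E[h(W')\mid G_1]\ge\frac{w^2}{\mathbb E[W'(1+W')\mid G_1]}\ge\frac w{1+3w}\ge\frac{\min(1,w)}4 .$$

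By (S1), $\mathbb P(W>x)\le4\,\mathbb Eh(W')\le\sqrt{8\pi\Gamma/x}$. Taking $x=2\pi\Gamma/p^2$ finishes the proof. $\square$

## C Proof of Subsection 4.3

### C.1 A residual bound depending only on the trace

Let $B$ be a symmetric matrix, and let $X$ have as many rows as $B$. For a polynomial $f(x)=\sum_af_ax^a$ with vector coefficients, write $[f]=\sum_aB^aXf_a$.

**Lemma S1.** *Let $m,\alpha\ge1$ be integers, $\tau>0$ and $p\in[2^{-\alpha},1]$. Set*

$$L=\ln\frac{\alpha+1}p,\qquad\gamma=\frac{150\,\tau L^2}{m\alpha^3},\qquad\rho=\frac p{(\alpha+1)^3}.$$

*Suppose that $B\succeq0$, $\operatorname{Tr}B\le\tau$, $X$ has $m$ columns, and $z\ge\lambda_{\max}(B)+\gamma$. Then there is $f\in\mathbb R^m[x]$ of degree at most $\alpha$ with*

$$f(z)\ne0\qquad\text{and}\qquad\|[f]\|^2\le\rho\,\|Xf(z)\|^2 .$$

Several ingredients below have precedents. Bounding a product by a trace is classical in the superlinear convergence theory of conjugate gradients (Winther 1980). Identity (S2) is a finite form of the Thouless formula. Step 4 is inspired by the use of the positivity of Lyapunov exponents in Deift and Simon (1983).

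*Proof.* **Step 1: the degenerate case.** Suppose that $[f]=0$ for some nonzero $f$ of degree at most $\alpha$, and choose such an $f$ of minimal degree. If $f(z)=0$, then $f=(x-z)\tilde f$ and $(B-zI)[\tilde f]=0$. Since $B-zI$ is invertible, this contradicts minimality. So $f(z)\neq0$, and the lemma holds.

**Step 2: reduction to a determinant.** Otherwise $[X,BX,\dots,B^\alpha X]$ has full column rank. Gram–Schmidt produces orthonormal blocks $Q_1,\dots,Q_{\alpha+1}$ of $m$ columns each. We have $X=Q_1C_0$ with $C_0$ invertible. The matrices $C_k=Q_{k+1}^\top BQ_k$ for $1\le k\le\alpha$ are also invertible, because each step adds $m$ dimensions.

Let $Q=[Q_1,\dots,Q_\alpha]$, and let $E_k$ be the $k$-th block column of $I_{m\alpha}$. The matrix $J=Q^\top BQ$ is block tridiagonal, and

$$BQ=QJ+Q_{\alpha+1}C_\alpha E_\alpha^\top .$$

Define $R(\zeta)=C_\alpha E_\alpha^\top(\zeta I-J)^{-1}E_1$. For a unit vector $v\in\mathbb R^m$, the last display gives

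$$Q_{\alpha+1}R(z)v=Q_1v-(zI-B)\,Q(zI-J)^{-1}E_1v .$$

The right-hand side equals $[f]$ for some $f(x)=C_0^{-1}v-(z-x)\tilde f(x)$ with $\deg\tilde f\le\alpha-1$. This polynomial satisfies $\|Xf(z)\|=1$ and $\|[f]\|=\|R(z)v\|$. Since $\sigma_{\min}(R(z))\le|\det R(z)|^{1/m}$, it suffices to prove that $|\det R(z)|^{2/m}\le\rho$.

**Step 3: two bounds on the determinant.** Delete the first block row and the last block column of $\zeta I-J$. What remains is block triangular, with diagonal blocks $-C_1,\dots,-C_{\alpha-1}$. With $b_k=|\det C_k|^{1/m}>0$, Proposition S2 gives

$$|\det R(\zeta)|^{1/m}=\frac{b_1\cdots b_\alpha}{|\det(\zeta I-J)|^{1/m}}.\tag{S2}$$

By the AM–GM inequality,

$$m\,b_k\le\|C_k\|_*\le\|B^{1/2}Q_{k+1}\|_{\rm F}\,\|B^{1/2}Q_k\|_{\rm F}\le\tfrac12\big(\operatorname{Tr}Q_{k+1}^\top BQ_{k+1}+\operatorname{Tr}Q_k^\top BQ_k\big).$$

Summing over $k$ gives $\sum_kb_k\le\tau/m$. With $b=\tau/(m\alpha)$, we get $b_1\cdots b_\alpha\le b^\alpha$ and $b_\alpha\le\alpha b$.

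Set $\mu=z-\gamma$, and define $\varphi(w)=|\det R(\mu+w^2)|^{1/m}$ for $\operatorname{Re}w>0$. Our goal is $\varphi(\sqrt\gamma)^2\le\rho$. Every eigenvalue $\theta$ of $J$ is at most $\mu$, so

$$|\mu+w^2-\theta|=\big|w+\mathrm i\sqrt{\mu-\theta}\big|\,\big|w-\mathrm i\sqrt{\mu-\theta}\big|\ge(\operatorname{Re}w)^2 .$$

By (S2), $\ln\varphi$ is therefore harmonic on the right half-plane. Moreover,

$$\varphi(w)\le\Big(\frac b{(\operatorname{Re}w)^2}\Big)^\alpha\qquad\text{and}\qquad\varphi(w)\le\frac{\alpha b}{(\operatorname{Re}w)^2}.\tag{S3}$$

The first bound follows from (S2). The second follows from the definition of $R$, because the resolvent of $J$ at $\mu+w^2$ has operator norm at most $(\operatorname{Re}w)^{-2}$.

**Step 4: conclusion.** If $\gamma\ge4b$, the first bound in (S3) gives

$$\varphi(\sqrt\gamma)^2\le2^{-\alpha}\,8^{-\alpha}\le\rho .$$

Suppose now that $\gamma<4b$. Set $\eta=\sqrt\gamma/2$ and $M=\alpha b/\eta^2$. Then $M\ge1$, and $M=4\alpha^3/(150L^2)\le\alpha^3$ because $L\ge\ln2$.

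By the second bound in (S3), the harmonic function $u=\ln(M/\varphi)$ is nonnegative on $\{\operatorname{Re}w>\eta\}$. By the first, $u(e\sqrt b)\ge2\alpha$. Since $\sqrt\gamma=2\eta<e\sqrt b$, Proposition S1 gives

$$u(\sqrt\gamma)\ge\frac\eta{e\sqrt b}\,2\alpha=\frac\alpha e\sqrt{\frac\gamma b}=\frac{\sqrt{150}}e\,L\ge\frac92L .$$

Hence $\varphi(\sqrt\gamma)^2\le\alpha^6e^{-9L}=\alpha^6p^9(\alpha+1)^{-9}\le\rho$. $\square$

### C.2 Proof of Theorem 2

Fix $p\in[2^{-\alpha},1]$. Take $m=\lceil\ell/4\rceil$ and $\tau=\epsilon_{\min}$, and let $L,\gamma,\rho$ be as in Lemma S1.

The span of $K$ consists of the vectors $y(f)=\sum_aV_af_a$, where $f\in\mathbb R^\ell[x]$ has degree at most $\alpha$. Their coordinates are

$$y(f)_j=\sqrt{\lambda_j}\;g_j^\top f(\lambda_j).$$

We construct one such vector for each $i\le r$, and then apply Property 1.

**Step 1: most directions have a small residual.** Fix $i\le r$ and let $\mathcal T_i=\{j>r:\lambda_j\le\lambda_i-\gamma\}$. Let $B=\operatorname{Diag}(\lambda_j)_{j\in\mathcal T_i}$, and let $X$ have rows $\sqrt{\lambda_j}\,g_j^\top$ for $j\in\mathcal T_i$. Then $\operatorname{Tr}B\le\tau$, and $[f]$ is the restriction of $y(f)$ to $\mathcal T_i$.

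For $c\in\mathbb R^\ell$, let $f^c$ minimise $\|[f]\|$ subject to $\deg f\le\alpha$ and $f(\lambda_i)=c$. Among the minimisers, take the one whose coefficients have least Euclidean norm. The map $c\mapsto f^c$ is then linear. Consider the quadratic form

$$q(c)=\|[f^c]\|^2-\rho\|Xc\|^2 .$$

We claim that $q$ has at most $m-1$ positive eigenvalues. If $\mathcal T_i$ is empty, then $q=0$. Otherwise, let $H\in\mathbb R^{\ell\times m}$ be any matrix of rank $m$, and apply Lemma S1 to $B$, $XH$ and $z=\lambda_i$. The resulting polynomial $f$ gives a nonzero vector $c=Hf(\lambda_i)$. Since $Hf$ is feasible for this $c$, we have $q(c)\le0$. So $q$ is not positive definite on any $m$-dimensional subspace, which proves the claim.

**Step 2: cancelling the other leading coordinates.** Take the span of the eigenvectors of $q$ with nonpositive eigenvalues. Within it, impose the $r-1$ linear conditions

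$$g_k^\top f^c(\lambda_k)=0\qquad(k\le r,\ k\ne i).$$

Let $\Pi$ be the orthogonal projector onto the resulting subspace, and let $s$ be its rank. Since $m\le(\ell+3)/4$ and $r\le(\ell-2)/2$,

$$s-2\ge\ell-m-r\ge\ell/4 .$$

Both $X$ and $\Pi$ are measurable functions of $(g_k)_{k\ne i}$. They are therefore independent of $g_i$.

**Step 3: normalising coordinate $i$.** Set

$$c=\frac{\Pi g_i}{\sqrt{\lambda_i}\,\|\Pi g_i\|^2},\qquad y^{(i)}=y(f^c).$$

The first $r$ coordinates of $y^{(i)}$ form the $i$-th basis vector of $\mathbb R^r$. Since $q(c)\le0$,

$$\lambda_i\sum_{j\in\mathcal T_i}\big(y^{(i)}_j\big)^2\le\rho\,\omega_i,\qquad\omega_i:=\frac{\|X\Pi g_i\|^2}{\|\Pi g_i\|^4}.$$

Given $(g_k)_{k\neq i}$, the direction of $\Pi g_i$ is uniform in the range of $\Pi$. It is independent of $\|\Pi g_i\|^2\sim\chi_s^2$. By Proposition S3,

$$\mathbb E\,\omega_i=\mathbb E\,\frac{\|X\Pi\|_{\rm F}^2}{s(s-2)}\le\frac{16}{\ell^2}\,\mathbb E\|X\|_{\rm F}^2\le\frac{16\,\epsilon_{\min}}\ell .$$

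**Step 4: assembling the columns.** The matrix $Y=[y^{(1)},\dots,y^{(r)}]$ has the form $\binom{I_r}Z$, and its columns lie in the span of $K$. Hence $\mathcal E(V)\le\mathcal E(Y)$.

In the $i$-th integral of (3), use $h\le1$ for $t>\lambda_i-\gamma$. For smaller $t$, use $h(x)\le x$ and note that only indices in $\mathcal T_i$ occur. This gives

$$\mathcal E(V)\le r\gamma+\rho\sum_{i\le r}\omega_i,$$

where

$$r\gamma\le600\,L^2\,\frac{r\,\epsilon_{\min}}{\ell\alpha^3},\qquad\mathbb E\Big[\rho\sum_{i\le r}\omega_i\Big]\le16\,p\,\frac{r\,\epsilon_{\min}}{\ell\alpha^3}.$$

We have $16\le40\ln^22\le40L^2$. Taking $p=1$ proves the bound in expectation. For $p<1$, Markov's inequality applied to $\rho\sum_i\omega_i$ proves the bound in probability. $\square$

### C.3 Proof of Theorem 3

As in Bakshi and Narayanan (2023), we place the tail of the spectrum at Chebyshev extrema. To keep $\epsilon_{\min}$ of order $\ell\alpha$, we choose unequal multiplicities that follow the optimal extrapolation design of Hoel and Levine (1964).

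**Step 1: the instance.** Let $x_k=2+\cos(k\pi/\alpha)\in[1,3]$ for $0\le k\le\alpha$, and let $L_0,\dots,L_\alpha$ be the Lagrange polynomials of these nodes. Set

$$\vartheta=\frac{\ln(\alpha+1)}{2\alpha}\le\frac{\ln2}2,\qquad z=2+\cosh\vartheta\in(3,\,3.1).$$

The number $L_k(z)$ has sign $(-1)^k$. The Chebyshev polynomial $T_\alpha(x-2)$ equals $(-1)^k$ at $x_k$. Interpolating it gives

$$\Lambda:=\sum_k|L_k(z)|=\cosh(\alpha\vartheta)\in\big[1,\sqrt{\alpha+1}\big].$$

Let $D$ be diagonal. Its first $r$ entries equal $z$, and each $x_k$ appears with multiplicity

$$d_k=\ell+1+\big\lceil8\ell\Lambda|L_k(z)|\big\rceil .$$

Since $\ell\ge2$,

$$(\alpha+1)\ell+8\ell\le\sum_kd_k\le(\alpha+1)(\ell+2)+8\ell\Lambda^2\le20\,\ell\alpha .\tag{S4}$$

Take $S=D^{1/2}O^\top$, where $O$ is a Haar orthogonal matrix independent of $\Phi$. Then $\epsilon_{\min}\le60\,\ell\alpha$ and $V_a=OD^{a+1/2}\Phi$.

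**Step 2: the iterates miss the leading eigenvectors.** Let $\mathcal K$ be the span of the columns of $D^{a+1/2}\Phi$ for $0\le a\le\alpha$, and let $P_{\mathcal K}$ project onto it. Fix $i\le r$. Let $g_i^\top$ be the $i$-th row of $\Phi$, and let $\Phi_k\in\mathbb R^{d_k\times\ell}$ collect the rows attached to $x_k$.

Every $y\in\mathcal K$ corresponds to some $f\in\mathbb R^\ell[x]$ of degree at most $\alpha$, with

$$y_i=\sqrt z\sum_kL_k(z)\,g_i^\top f(x_k),\qquad\|y\|^2\ge\sum_k\|\Phi_kf(x_k)\|^2 .$$

By Cauchy–Schwarz,

$$\|P_{\mathcal K}e_i\|^2=\max_{y\in\mathcal K\setminus\{0\}}\frac{y_i^2}{\|y\|^2}\le z\sum_kL_k(z)^2\,g_i^\top(\Phi_k^\top\Phi_k)^{-1}g_i .$$

Proposition S3 then gives

$$\mathbb E\|P_{\mathcal K}e_i\|^2\le z\sum_k\frac{\ell\,L_k(z)^2}{8\ell\Lambda|L_k(z)|}=\frac z8 .$$

**Step 3: so does every estimator.** Condition on $\Phi$, on the restriction of $O$ to $\mathcal K$, and on the randomness of the estimator. This determines $V$ and $OP_{\mathcal K}e_i$.

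The remaining component $O(I-P_{\mathcal K})e_i$ is uniform on a centred sphere of radius at most one in $(O\mathcal K)^\perp$. By (S4), that space has dimension at least $8\ell$. The cross term has mean zero and $\operatorname{Tr}P_V\le r$, so

$$\mathbb E\|P_VOe_i\|^2\le\frac z8+\frac r{8\ell}\le\frac{3.1}8+\frac1{16}<\frac12 .$$

Finally, $A\preceq3I+(z-3)\sum_{i\le r}(Oe_i)(Oe_i)^\top$. Using $z-3\ge\vartheta^2/2$, we obtain

$$\mathbb E\,\mathcal E(V)\ge(z-3)\Big(r-\sum_{i\le r}\mathbb E\|P_VOe_i\|^2\Big)\ge\frac{r\vartheta^2}4=\frac{r\ln^2(\alpha+1)}{16\,\alpha^2}.$$

Since $\epsilon_{\min}\le60\,\ell\alpha$, the theorem follows. $\square$
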